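# The logarithmic threshold for convergence of the modified Weiszfeld algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Weiszfeld algorithm of Vardi and Zhang for increasing $C^1$ costs that are concave in the squared distance. If each cost is convex in the logarithm of the distance, the iterates converge to a stationary point from every start. In dimension three and higher this threshold is exact. Every $C^2$ cost of this kind that violates it has arbitrarily $C^2$-small perturbations for which the iterates, on suitable data, oscillate forever from an open set of starting points.

## 1. Introduction and main results

This paper determines how far the convexity assumption of Vardi and Zhang (2001) can be weakened before their algorithm stops converging. The convergence theorem is proved in Sect. 2, and the matching examples are constructed in Sect. 3.

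**The location problem:** Call a cost $\eta\in C^1[0,\infty)$ *admissible* if $\eta(0)=0$ and

$$\eta'(t)/t\ \text{ is positive and nonincreasing on }(0,\infty). \tag{1}$$

The monotonicity in (1) says that $\eta(\sqrt t)$ is concave. Let $X=\{\mathbf x_1,\dots,\mathbf x_m\}$ be a set of $m\ge2$ points in $\mathbb R^d$, and let $\eta_1,\dots,\eta_m$ be admissible. The function to be minimized is

$$C(\mathbf y)\equiv\sum_i\eta_i(d_i(\mathbf y)),\qquad d_i(\mathbf y)\equiv\|\mathbf y-\mathbf x_i\|.$$

Linear costs give the Fermat-Weber problem. Put

$$w_i(\mathbf y)\equiv\frac{\eta_i'(d_i(\mathbf y))}{d_i(\mathbf y)},\qquad W(\mathbf y)\equiv\sum_{\mathbf x_i\ne\mathbf y}w_i(\mathbf y),\qquad R(\mathbf y)\equiv\sum_{\mathbf x_i\ne\mathbf y}w_i(\mathbf y)(\mathbf x_i-\mathbf y).$$

A point $\mathbf y\notin X$ is *stationary* if $R(\mathbf y)=0$. A data point $\mathbf x_k$ is stationary if $\|R(\mathbf x_k)\|\le\eta_k'(0)$.

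**The modified Weiszfeld algorithm:** The iteration is $\mathbf y_{n+1}=T(\mathbf y_n)$. Away from the data it takes the reweighted mean, as in Weiszfeld (1937):

$$T(\mathbf y)\equiv\frac{\sum_iw_i(\mathbf y)\mathbf x_i}{W(\mathbf y)}=\mathbf y-\frac{\nabla C(\mathbf y)}{W(\mathbf y)},\qquad \mathbf y\notin X. \tag{2}$$

At a data point it uses the rule of Vardi and Zhang,

$$T(\mathbf x_k)\in\arg\min_{\mathbf x}\Big\{\eta_k(d_k(\mathbf x))+\tfrac12\sum_{i\ne k}w_i(\mathbf x_k)\,d_i^2(\mathbf x)\Big\}. \tag{3}$$

Ties can occur in (3) when $\eta_k$ is not convex. We take $T(\mathbf x_k)=\mathbf x_k$ if $\mathbf x_k$ is a minimizer, and fix any minimizer otherwise.

Vardi and Zhang (2001, Sect. 3) showed that (1) makes $C(\mathbf y_n)$ nonincreasing. Extending Kuhn (1973), they also showed that for convex $\eta_i$ the values tend to $\min C$, and the iterates converge if the minimizer is unique.

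For nonconvex costs, (2) has mainly been studied under the name mean shift. Comaniciu and Meer (2002) asserted its convergence. Li, Hu and Wu (2007) found a gap in the proof and obtained convergence when the stationary points are finite in number. Aliyari Ghassabeh (2013) treated $d=1$. Yamasaki and Tanaka (2020, 2023) used the Łojasiewicz inequality to cover analytic kernels, and subanalytic kernels with Lipschitz gradient. Pastor et al. (2026) describe the general question as open. In more than one dimension, these convergence results replace convexity by an assumption of finiteness or tameness. We ask instead which condition on the *shape* of the costs suffices.

**The logarithmic condition:** The answer is that $\eta(e^s)$ should be convex in $s$, that is,

$$t\,\eta'(t)\ \text{ is nondecreasing on }(0,\infty). \tag{4}$$

For $C^2$ costs, (1) and (4) together read $|t\eta''|\le\eta'$, whereas Vardi and Zhang require $0\le t\eta''\le\eta'$. Nonconvex examples are $\log(1+t)$, $\log(1+t^2)$ and $(1+t^2)^{p/2}-1$ for $0<p<1$. The same two monotonicity conditions occur in Maronna's (1976) theory of M-estimators of scatter.

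**Convergence Theorem:** *Let $\eta_1,\dots,\eta_m$ be admissible and satisfy (4). Then for every $d$, every $X$ and every $\mathbf y_0\in\mathbb R^d$,*

$$\lim_{n\to\infty}\mathbf y_n\ \text{ exists and is stationary.} \tag{5}$$

No further smoothness is assumed, and the stationary points need not be isolated.

**Sharpness Theorem:** *Let $d\ge3$ and $2\le p\le\infty$. Let $\eta_0$ be an admissible cost of class $C^p$ on $(0,\infty)$ that violates (4). There is a $t_0>0$ such that for every $\varepsilon>0$ one can find an admissible cost $\eta$, of class $C^p$ on $(0,\infty)$, with*

$$\eta=\eta_0\ \text{ outside }(t_0-\varepsilon,t_0+\varepsilon),\qquad \|\eta-\eta_0\|_{C^2}<\varepsilon, \tag{6}$$

*and a set of $42$ points in $\mathbb R^d$, such that with $\eta_1=\dots=\eta_{42}=\eta$,*

$$\{\mathbf y_n\}\ \text{ has no limit for all }\mathbf y_0\text{ in a nonempty open set.} \tag{7}$$

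**Corollary:** *Let $d\ge3$ and $a\ge0$. For admissible costs, the condition that every $t^a\eta_i'(t)$ be nondecreasing guarantees convergence of the iterates, for all data and starting points, if and only if $a\le1$.*

Convexity is the case $a=0$. For $a\le1$ the condition implies (4). For $a>1$, take $1<a'<a$ and $\eta_0'(t)=t(1+t^2)^{-(1+a')/2}$. Then $t\eta_0''/\eta_0'$ decreases from $1$ to $-a'$, so $\eta_0$ is admissible and violates (4). For small $\varepsilon$, the cost in (6) still satisfies $t\eta''/\eta'>-a$. This proves the corollary.

*Remark.* The limit in (5) need not be a global minimizer. The Sharpness Theorem says that the failing costs are dense among the $C^2$ costs violating (4). It does not say that all of these fail, and it makes no claim for $d\le2$. It applies, for instance, to the Gaussian mean shift cost $1-e^{-t^2/2}$.

Condition (4) ensures that the gradient flow of $C$ does not increase two-dimensional areas. The use of area contraction to prove convergence is due to Smith (1986) and Li and Muldowney (1995), who treat $C^1$ vector fields with strict contraction. Here the dynamics are discrete, the contraction may be degenerate, and $\nabla C$ is only locally Lipschitz off $X$. We therefore combine area contraction with a slicing argument, modelled on density estimates for minimal surfaces.

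The examples use infinitely flat functions, as do the nonconvergent gradient trajectories of Palis and de Melo (1982) and Absil, Mahony and Andrews (2005). The difficulty here is that only one function of one variable may be changed, and only slightly.

## 2. Proof of (5)

By (1), $\eta_i(s)-\eta_i(t)\le\eta_i'(t)(s^2-t^2)/(2t)$ for $s\ge0$ and $t>0$. Summing over $i$, as Vardi and Zhang do, gives

$$C(\mathbf y)-C(T(\mathbf y))\ge\tfrac12W(\mathbf y)\|T(\mathbf y)-\mathbf y\|^2,\qquad\mathbf y\notin X. \tag{8}$$

With our rule for ties, it also gives $C(T(\mathbf x_k))<C(\mathbf x_k)$ unless $T(\mathbf x_k)=\mathbf x_k$. Fixed points of $T$ are stationary, by (2) and the first-order condition in (3). Moreover, $T$ takes its values in $\operatorname{conv}X$, since projecting an outside point onto $\operatorname{conv}X$ reduces every $d_i$.

We may thus assume that no iterate is fixed. The iterates are then distinct, and after dropping finitely many, all lie in $\operatorname{conv}X\setminus X$. On this set $W$ is bounded below by a positive constant, so (8) gives

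$$\ell_n\equiv\|\mathbf y_{n+1}-\mathbf y_n\|\to0.$$

Hence the set $\Gamma$ of limit points is compact and connected, and $\nabla C=0$ on $\Gamma\setminus X$.

If $\Gamma=\{\mathbf x_k\}$, Kuhn's argument shows that $\mathbf x_k$ is stationary. Indeed,

$$\frac{d_k(\mathbf y_{n+1})}{d_k(\mathbf y_n)}=\frac{\|\sum_{i\ne k}w_i(\mathbf y_n)(\mathbf x_i-\mathbf x_k)\|}{d_k(\mathbf y_n)W(\mathbf y_n)}.$$

The numerator tends to $\|R(\mathbf x_k)\|$ and the denominator to $\eta_k'(0)$, and the ratio cannot exceed $1$ for all large $n$.

From now on we suppose that $\Gamma$ has more than one point, and derive a contradiction. Since the iterates lie in $\operatorname{conv}X$, we may assume that either $d=2$ or $X$ is not contained in a plane.

Conditions (1) and (4) give

$$\min(s/t,t/s)\le\eta_i'(s)/\eta_i'(t)\le\max(s/t,t/s),\qquad s,t>0. \tag{9}$$

So $\eta_i'$ is locally Lipschitz on $(0,\infty)$, and $\nu_i(t)\equiv\eta_i''(t)+\eta_i'(t)/t$ satisfies $0\le\nu_i(t)\le2\eta_i'(t)/t$ almost everywhere.

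For a two-dimensional linear subspace $\Pi$, let $\Delta_\Pi$ denote the trace of the Hessian on $\Pi$. Let $c_i\in[0,1]$ be the squared length of the projection of $(\mathbf x-\mathbf x_i)/d_i(\mathbf x)$ onto $\Pi$. Then, for almost every $\mathbf x$,

$$\Delta_\Pi C=\sum_i\big\{c_i\,\nu_i(d_i)+2(1-c_i)w_i\big\}\ \ge\ \sum_i\max\big\{\nu_i(d_i),\,2(1-c_i)w_i\big\}. \tag{10}$$

The proof rests on the following fact. Let $\mathbf o\in\mathbb R^d$ and $\rho(\mathbf x)\equiv\|\mathbf x-\mathbf o\|$. Let $[a,b]$ lie in the interior of the interval $\rho(\Gamma)$ and miss the finite set $\rho(X)$. Let $\mu\ge0$ be a bounded Borel function that vanishes outside $[a,b]$. Then

$$\Delta_\Pi C\ge\mu\circ\rho\ \text{ a.e., for every }\Pi\quad\Longrightarrow\quad\int\mu(t)\,dt=0. \tag{11}$$

We first derive the contradiction from (11).

**Noncoplanar data:** Take $\mathbf o\in\Gamma$ and any $a<b$ as above. The sum $\sum_i2(1-c_i)w_i$ is continuous in $(\mathbf x,\Pi)$ on the compact set where $a\le\rho(\mathbf x)\le b$. It is positive there, since it vanishes only if $X\subset\mathbf x+\Pi$. By (10), we may take $\mu$ to be a positive constant on $[a,b]$. This contradicts (11).

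**Planar data:** By (10) and (11) with $\mathbf o=\mathbf x_i$, we have $\nu_i=0$ almost everywhere on $d_i(\Gamma)$. So $\eta_i$ is an affine function of $\log t$ in the interior of that interval.

We use the boundary bumping theorem (Nadler 1992, Chap. V): in a compact connected metric space with more than one point, every neighborhood of a point contains a compact connected set with more than one point. Applying it successively for $i=1,\dots,m$, we obtain such a set $\Gamma'\subset\Gamma$ on which each $d_i$ either is constant or takes values in the interior of $d_i(\Gamma)$. Circles with different centers share at most two points, so at most one $d_i$ is constant on $\Gamma'$.

If one is, say $d_1=t_1$ on $\Gamma'$, put $V\equiv C-\eta_1\circ d_1+t_1\eta_1'(t_1)\log d_1$. Otherwise put $V\equiv C$. Fix $\mathbf p\in\Gamma'\setminus X$. The function $V$ is harmonic near $\mathbf p$, and $\nabla V=\nabla C=0$ on $\Gamma'\setminus X$. The holomorphic function $\partial_1V-\mathrm i\,\partial_2V$ thus has a nonisolated zero at $\mathbf p$, so $V$ is constant near $\mathbf p$. In both cases, $C$ depends only on $d_1$ near $\mathbf p$.

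Take a closed disc $D$ centered at $\mathbf p$ inside this neighborhood, with $D\cap X=\emptyset$ and $\Gamma\not\subset D$. While in $D$, the iterates move along a line through $\mathbf x_1$. They come arbitrarily close to $\mathbf p$ and later leave $D$, with steps tending to zero. Hence $\Gamma$ contains one of the two radii of $D$ on the line through $\mathbf x_1$ and $\mathbf p$.

The gradient vanishes along that radius. Since $C$ depends only on $d_1$, it vanishes in a neighborhood of the midpoint. Some iterate lies in this neighborhood and is fixed, a contradiction.

To prove (11), we need two inequalities for closed polygons.

**A filling inequality:** Assume the hypothesis of (11). Let $P$ be a closed polygon with vertices $\mathbf z_0,\dots,\mathbf z_N=\mathbf z_0$, and let $\mathbf z_l^*$ be either endpoint of the edge $[\mathbf z_l,\mathbf z_{l+1}]$. If $H(\mathbf x,t)$ is bounded, Borel, and $1$-Lipschitz in $\mathbf x$, then

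$$\Big|\sum_l\int_{\rho(\mathbf z_l)}^{\rho(\mathbf z_{l+1})}\mu(t)H(\mathbf z_l^*,t)\,dt\Big|\le Q(P)\equiv\oint_P\|\nabla C\|\,ds+\|\mu\|_\infty\sum_l\|\mathbf z_{l+1}-\mathbf z_l\|^2. \tag{12}$$

To see this, note first that $\Delta_\Pi C\ge\mu\circ\rho$ holds in the sense of distributions on $\mathbb R^d$. The data points contribute nothing, because $\nabla C$ is locally bounded and $d\ge2$.

Convolve $C$ and $\mu\circ\rho$ with a nonnegative radial mollifier of radius $\varepsilon<a/2$, obtaining $C_\varepsilon$ and $\mu_\varepsilon\circ\rho$. Then $f\equiv C_\varepsilon+\varepsilon\|\mathbf x\|^2/2$ is smooth and coercive, and

$$\Delta_\Pi f\ge\mu_\varepsilon\circ\rho+2\varepsilon.$$

Let $H_\varepsilon$ be a mollification of $H$ in both variables, and consider the smooth, compactly supported form $\alpha\equiv\mu_\varepsilon(\rho)H_\varepsilon(\mathbf x,\rho)\,d\rho$. Since $d\alpha=\mu_\varepsilon(\rho)\,d_{\mathbf x}H_\varepsilon\wedge d\rho$,

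$$|d\alpha(\mathbf v,\mathbf v')|\le\mu_\varepsilon(\rho)\,\|\mathbf v\wedge\mathbf v'\|.$$

Let $\phi_\tau$, $\tau\ge0$, be the flow of $-\nabla f$. If $\mathbf v$ and $\mathbf v'$ are transported by its differential, then $J\equiv\|\mathbf v\wedge\mathbf v'\|$ satisfies $\partial_\tau J=-(\Delta_\Pi f)J$, where $\Pi$ is their current span. This has two consequences.

First, a union of triangles spanning $P$ is carried to a surface of area $O(e^{-2\varepsilon\tau})$. So $\oint_{\phi_\tau P}\alpha\to0$ as $\tau\to\infty$.

Second, parametrize $P$ by arc length $s$. Both partial derivatives of $\phi_\tau(P(s))$ are transported by the flow, and for them

$$\int_0^\infty\mu_\varepsilon(\rho)\,J\,d\tau\le J\big|_{\tau=0}\le\|\nabla f(P(s))\|.$$

Stokes' theorem on the surface swept out by $P$ now gives $|\oint_P\alpha|\le\oint_P\|\nabla f\|\,ds$.

Replacing $H_\varepsilon(\mathbf x,\rho)$ by $H_\varepsilon(\mathbf z_l^*,\rho)$ on the $l$-th edge changes the integral by at most $\|\mu\|_\infty\|\mathbf z_{l+1}-\mathbf z_l\|^2$. As $\varepsilon\to0$, the functions $\mu_\varepsilon H_\varepsilon(\mathbf z_l^*,\cdot)$ converge in $L^1$ to $\mu H(\mathbf z_l^*,\cdot)$, and $\nabla f\to\nabla C$ boundedly on $P\setminus X$. This proves (12).

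**Polygons formed by the iterates:** Choose $a'\in\rho(\Gamma)$ with $a'<a$ such that $[a',b]$ misses $\rho(X)$. Put $\Sigma\equiv\{\mathbf x\in\operatorname{conv}X:a'\le\rho(\mathbf x)\le b\}$. For $j<k$, let $P_{jk}$ be the closed polygon $\mathbf y_j,\mathbf y_{j+1},\dots,\mathbf y_k,\mathbf y_j$. We write $K$ for constants that do not depend on the indices of the iterates. Then

$$Q(P_{jk})\le K\|\mathbf y_j-\mathbf y_k\|^2\qquad\text{if $j$ is large and }\mathbf y_j\in\Sigma. \tag{13}$$

The polygon may pass close to data points, so we first show that for large $n$,

$$\|\nabla C(\mathbf x)\|\le K\,W(\mathbf y_n)\,\ell_n,\qquad\mathbf x\in[\mathbf y_n,\mathbf y_{n+1}]\setminus X. \tag{14}$$

We have $\|\nabla C(\mathbf y_n)\|=W(\mathbf y_n)\ell_n$. Put $s=d_i(\mathbf x)$ and $t=d_i(\mathbf y_n)$. The gradients of $\eta_i\circ d_i$ at $\mathbf x$ and $\mathbf y_n$ differ by at most $|\eta_i'(s)-\eta_i'(t)|+2w_i(\mathbf y_n)\ell_n$. If $s\ge t/2$, the first term is at most $2w_i(\mathbf y_n)\ell_n$ by (9).

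If $s<t/2$, then $t<2\ell_n$, which for large $n$ forces $\mathbf x_i\in\Gamma$. Also $\eta_i'(t)\le2w_i(\mathbf y_n)\ell_n$, so it suffices to show that $\eta_i'(s)\le K\eta_i'(t)$. This is clear if $\eta_i'(0)>0$.

If $\eta_i'(0)=0$, choose points $\mathbf p_l\in\Gamma\setminus X$ tending to $\mathbf x_i$. The gradient of $C-\eta_i\circ d_i$ is Lipschitz near $\mathbf x_i$ and has norm $\eta_i'(d_i(\mathbf p_l))\to0$ at $\mathbf p_l$. It therefore vanishes at $\mathbf x_i$, and $\eta_i'(d_i(\mathbf p_l))=O(d_i(\mathbf p_l))$. By (1), $\eta_i'(t)/t$ then lies between two positive constants on $(0,\operatorname{diam}X]$. Again $\eta_i'(s)\le K\eta_i'(t)$, and (14) follows.

Now put $\delta\equiv\|\mathbf y_j-\mathbf y_k\|$ and $v\equiv\|\nabla C(\mathbf y_j)\|$. The gradient is Lipschitz near $\Sigma$ and bounded on $\operatorname{conv}X\setminus X$. So $\|\nabla C\|\le v+K\delta$ on the segment $[\mathbf y_j,\mathbf y_k]$. By (8),

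$$\frac{v^2}{2W(\mathbf y_j)}\le\frac12\sum_{n=j}^{k-1}W(\mathbf y_n)\ell_n^2\le C(\mathbf y_j)-C(\mathbf y_k)\le(v+K\delta)\delta.$$

Since $W$ is bounded on $\Sigma$, we get $v\le K\delta$, and then $\sum_{n=j}^{k-1}W(\mathbf y_n)\ell_n^2\le K\delta^2$. Together with (14) and the lower bound on $W$, this proves (13).

**Proof of (11):** Choose $\mathbf p\in\Gamma$ with $a'<\rho(\mathbf p)<a$. There are arbitrarily large indices $N_0<u<N_1$ such that $\rho(\mathbf y_u)>b$, while $\mathbf y_{N_0}$ and $\mathbf y_{N_1}$ are as close to $\mathbf p$ as we wish. We take them so that both points satisfy $a'<\rho<a$, and so that $\ell_n<a-a'$ for $n\ge N_0$.

For each edge $[\mathbf y_n,\mathbf y_{n+1}]$, let $\mathbf y_n^*$ be an endpoint with the smaller value of $\rho$. Say that the edge *crosses* $t$ if $t$ lies in the closed interval between $\rho(\mathbf y_n)$ and $\rho(\mathbf y_{n+1})$. For $t\in[a,b]$, define

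$$Y_t\equiv\{\mathbf y_n^*:N_0\le n<u,\ \text{edge $n$ crosses }t\},\qquad Y_t'\equiv\{\mathbf y_n^*:u\le n<N_1,\ \text{edge $n$ crosses }t\}.$$

These are nonempty subsets of $\Sigma$. The first consists of iterates before $\mathbf y_u$ and the second of iterates after it, so they are disjoint. Put

$$h(t)\equiv\operatorname{dist}(Y_t,Y_t')>0,\qquad H(\mathbf x,t)\equiv\min\{\operatorname{dist}(\mathbf x,Y_t),\,h(t)\},$$

and let $h=H=0$ for $t\notin[a,b]$. Both are step functions of $t$. Finally, put $B(t)\equiv\int_t^\infty\mu h$.

Let $N_0\le j<u<k\le N_1$ with $\mathbf y_j\in\Sigma$, and apply (12) to $P_{jk}$ with the endpoints $\mathbf y_n^*$. The edges from $\mathbf y_j$ to $\mathbf y_u$ contribute $0$ to the sum. The edges from $\mathbf y_u$ to $\mathbf y_k$ contribute

$$\int_{\rho(\mathbf y_u)}^{\rho(\mathbf y_k)}\mu h=-B(\rho(\mathbf y_k)).$$

Since $0\le H\le h$, the closing edge contributes at most $\max\{0,B(\rho(\mathbf y_k))-B(\rho(\mathbf y_j))\}$. With $K$ now fixed as in (13), we obtain

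$$\min\{B(\rho(\mathbf y_j)),\,B(\rho(\mathbf y_k))\}\le K\|\mathbf y_j-\mathbf y_k\|^2. \tag{15}$$

Apply (15) to a closest pair in $Y_t\times Y_t'$. Both points have $\rho\le t$, and $B$ is nonincreasing, so $B(t)\le Kh(t)^2$ on $[a,b]$. Hence, almost everywhere on the set where $B>0$,

$$-\frac{d}{dt}\sqrt{B}=\frac{\mu h}{2\sqrt B}\ge\frac{\mu}{2\sqrt K}.$$

On the set where $B=0$, the function $\mu$ vanishes almost everywhere, because $h>0$ on $[a,b]$. Integrating, and using (15) with $j=N_0$ and $k=N_1$, we get

$$\int\mu\le2\sqrt{K\,B(a)}\le2K\|\mathbf y_{N_0}-\mathbf y_{N_1}\|.$$

The right side can be made arbitrarily small. This proves (11), and with it (5).

## 3. Construction of the examples (6)–(7)

It suffices to construct an invariant open set $\Omega\subset\mathbb R^3\setminus X$ of nonconvergent starting points. For $d>3$ we place the same data in a three-dimensional subspace. The map $T$ takes its values in that subspace and is continuous off $X$, so $T^{-1}(\Omega)\setminus X$ is open and nonempty.

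Put $\kappa(t)\equiv t\eta_0''(t)/\eta_0'(t)$. Since (4) fails, $\kappa<-1$ somewhere. Since $t\eta_0'(t)$ is positive and tends to $0$ as $t\to0$, also $\kappa>-1$ somewhere. Choose $t_0$ with

$$-5/4<\kappa_0\equiv\kappa(t_0)<-1.$$

After rescaling distances we may assume $t_0=1$.

**The model function:** Fix smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$. Let $\chi_1=1$ on $[-0.3,0.3]$, with support in $(-0.4,0.4)$. Let $\chi_2=1$ on $[-0.1,0.1]$, with support in $(-0.2,0.2)$. For $r>0$ and integers $j\ge1$, write

$$\tau\equiv\log(1/r),\qquad\theta(r)\equiv e^{-\tau^2},\qquad\theta_j\equiv e^{-j^2}.$$

Given $\delta\in(0,1)$, let $S$ and $G$ be the continuous functions that vanish for $r\le0$ and satisfy, for $r>0$,

$$S'(r)=\sum_j(-1)^j\theta_j\chi_1(\tau-j),\qquad G'(r)=\theta(r)^{3/2}\Big\{1-\sum_j\chi_2(\tau-j)\Big\}-\delta\sum_j\theta_j^3\chi_2(\tau-j).$$

We write $O^*(\theta^k)$ for a quantity bounded, for small $r$, by $r^{-N}\theta(r)^k$ with some constant $N$. Such a quantity is $o(r^M\theta^{k'})$ for all $M$ and all $k'<k$. A bounded change in $\tau$ changes $\theta$ by a factor of at most $r^{-O(1)}$. So on $[r/2,2r]$, each derivative of $S$ is $O^*(\theta)$ and each derivative of $G$ is $O^*(\theta^{3/2})$. In particular, $S$ and $G$ are $C^\infty$, and all their derivatives vanish at $0$.

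Write $\mathbf y=(\xi,\omega-1,\zeta)$, and put

$$r\equiv1-\xi^2-\omega^2,\qquad z\equiv r-\zeta^2=1-\|\mathbf y+\mathbf e_2\|^2.$$

For $b\in(0,1)$, the model function is

$$F(\mathbf y)\equiv\tfrac12\zeta^2+\xi\zeta^3+G(z)-\frac{S(z+b\zeta)-S(z)}{b}. \tag{16}$$

Under gradient steps for $F$, the coordinate $\zeta$ follows $S'(r)$. The term $\xi\zeta^3$ then pushes $\xi$ alternately left and right as $r$ decreases. At each $r=e^{-j}$, the function $G$ has a barrier that can be passed only after $\xi$ has moved far enough.

The construction reduces to the following statement. For every $\varepsilon>0$ there are $42$ data points, constants $A>0$ and $b\in(0,1)$, and a neighborhood $U$ of $\mathbf 0$ containing no data point, such that for every $\delta\in(0,1)$ some admissible $C^p$ cost $\eta$ satisfies (6) and

$$C=\text{const}+AF,\qquad \tfrac34\le\lambda\equiv A/W\le1\qquad\text{on }U. \tag{17}$$

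We first show that (17) implies (7), and then prove (17).

**Proof of (7) from (17):** On $U$ we have $T(\mathbf y)=\mathbf y-\lambda(\mathbf y)\nabla F(\mathbf y)$. Mark values at $T(\mathbf y)$ with a superscript $+$, and put

$$q\equiv\xi/\omega,\qquad E\equiv G'(z)-\{S'(z+b\zeta)-S'(z)\}/b.$$

Differentiating (16) gives

$$\xi^+=(1+2\lambda E)\xi-\lambda\zeta^3,\qquad\omega^+=(1+2\lambda E)\omega,\qquad\zeta^+=\zeta-\lambda\{\zeta+3\xi\zeta^2-S'(z+b\zeta)-2\zeta E\}.$$

Consequently

$$q^+-q=-\lambda\zeta^3/\omega^+,\qquad r^+-r=-\lambda\{4(1-r)E-2\xi\zeta^3\}+O(E^2+\zeta^6). \tag{18}$$

Fix $\delta\le1/100$ so small that, for all small $r_0$, the set

$$Z\equiv\big\{0<r\le r_0,\ \ \omega>0,\ \ |q|\le6\delta,\ \ |\zeta-S'(r)|\le\theta(r)^{3/2}\big\}$$

lies in $U$. The estimates below hold uniformly on $Z$ as $r\to0$. We take $r_0$ small enough for all of them, with $r_0<\delta^2$ and $\log(1/r_0)\in\mathbb Z+\frac12$. In particular, $0.99\le\omega\le1$ on $Z$.

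On $Z$ we have $\zeta=O^*(\theta)$, so $z$ and $z+b\zeta$ both equal $r+O^*(\theta)$. It follows that

$$E=G'(z)+O^*(\theta^2)=O^*(\theta^{3/2}),\qquad r^+=r+O^*(\theta^{3/2}),\qquad\theta(r^+)/\theta(r)\to1.$$

Also $\zeta^+-S'(r^+)=(1-\lambda)\{\zeta-S'(r)\}+O^*(\theta^2)$. Since $0\le1-\lambda\le1/4$,

$$r^+>0,\qquad\omega^+>0,\qquad|\zeta^+-S'(r^+)|<\theta(r^+)^{3/2}. \tag{19}$$

We evaluate (18) in two overlapping regions that cover $Z$. If $\operatorname{dist}(\tau,\mathbb Z)\ge0.21$, then $E=(1+o(1))\theta^{3/2}$, so

$$r^+-r=-(4+o(1))\lambda\theta^{3/2},\qquad q^+-q=O^*(\theta^3). \tag{20}$$

If $|\tau-j|\le0.29$, then $S'$ equals $(-1)^j\theta_j$ at each of $r$, $z$ and $z+b\zeta$. Thus $\zeta=(-1)^j\theta_j(1+o(1))$ and $E=G'(z)\ge-\delta\theta_j^3$, so

$$r^+-r\le\lambda\theta_j^3\{4\delta+2(-1)^j\xi+o(1)\},\qquad q^+-q=-(-1)^j\lambda\theta_j^3\,\frac{1+o(1)}{\omega}. \tag{21}$$

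The first relation in (21) is an equality if $|\tau-j|\le0.09$, because then $E=-\delta\theta_j^3$.

For $\sigma=\pm1$, let $I_\sigma$ be the set of $r>0$ for which $\tau$ is within $1/4$ of an integer $j$ with $(-1)^j=\sigma$. Let $\Lambda_\sigma(r)$ be the Lebesgue measure of $(0,r)\setminus I_\sigma$, and put $\Phi_\sigma\equiv\sigma q+\Lambda_\sigma(r)/\delta$. The set

$$\Omega\equiv\big\{0<r<r_0,\ \ \omega>0,\ \ |\zeta-S'(r)|<\theta(r)^{3/2},\ \ \Phi_1<6\delta,\ \ \Phi_{-1}<6\delta\big\}$$

is open, nonempty and contained in $Z$. We claim that $T(\Omega)\subset\Omega$.

The bound $r^+<r_0$ follows from (20) if $\tau\le\log(1/r_0)+0.2$, and from $r^+=r(1+o(1))$ otherwise. In view of (19), only the bounds on $\Phi_\sigma$ remain. If $\sigma q\le4\delta$, then $\Phi_\sigma^+\le4\delta+o(1)+r_0/\delta<6\delta$. If $\sigma q>4\delta$, we show that $\Phi_\sigma$ decreases.

* Suppose $|\tau-j|\le0.26$ for some $j$ with $(-1)^j=\sigma$. Then $\sigma q$ decreases by (21). The value of $\Lambda_\sigma$ is unchanged if $|\tau-j|\le0.24$, and otherwise it does not increase, by (20).
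* Suppose there is no such $j$. Then the interval between $r$ and $r^+$ misses $I_\sigma$, so $\Phi_\sigma^+-\Phi_\sigma=\sigma(q^+-q)+(r^+-r)/\delta$. This is negative wherever (20) applies. Elsewhere (21) applies with $(-1)^j=-\sigma$. Since $\sigma\xi>3.9\delta$, it gives $r^+-r\le-3\delta\lambda\theta_j^3$ and $|q^+-q|\le2\lambda\theta_j^3$, so the difference is again negative.

This proves the claim.

Now start at any $\mathbf y_0\in\Omega$. If $r$ stayed bounded away from zero, the iterates would have a limit point in $Z$. By (8), that point would be fixed by $T$. But (20) and (21) show that $T$ has no fixed point in $Z$.

Hence, for every large $j$, there is a step with $r\ge e^{-j}>r^+$. At this step $\tau=j+o(1)$, and the equality case of (21) yields

$$(-1)^j\xi\le-2\delta+o(1).$$

The times of these steps tend to infinity with $j$. Along the sequence of iterates we therefore have $\liminf\xi\le-2\delta$ and $\limsup\xi\ge2\delta$, which proves (7).

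**Proof of (17):** We first choose the data, and then adjust the cost. Let $C_0$ be the objective formed with the cost $\eta_0$ at every point.

Put $\gamma\equiv1/(1-\kappa_0)\in(4/9,1/2)$, and define $\beta\in(0,1)$ by $2\beta^2/3=1-2\gamma$. On the unit sphere, inscribe a regular heptagon in each of the circles at heights $0$, $\beta$ and $-\beta$, with $-\mathbf e_2$ among the vertices. List each of the $21$ vertices twice, so that $\mathbf x_1=\mathbf x_2=-\mathbf e_2$ and $\mathbf x_{41}=\mathbf x_{42}$. Then $\sum\mathbf x_i=\mathbf 0$ and $\sum\mathbf x_i\mathbf x_i^{\top}=42\operatorname{diag}(\gamma,\gamma,1-2\gamma)$. Hence $\nabla C_0(\mathbf 0)=\mathbf 0$, and

$$\nabla^2C_0(\mathbf 0)=\eta_0'(1)\sum_i\big\{I-(1-\kappa_0)\mathbf x_i\mathbf x_i^\top\big\}=A\,\mathbf e_3\mathbf e_3^\top,\qquad A\equiv42\,\eta_0'(1)(2+\kappa_0).$$

Also $A/W(\mathbf 0)=2+\kappa_0\in(3/4,1)$. The failure of (4) is what permits this two-dimensional kernel with noncoplanar data.

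The matrices $\mathbf x_i\mathbf x_i^\top$ span the symmetric matrices. Indeed, a quadratic form that vanishes at the vertices vanishes on the three circles. It is then $\zeta$ times a linear form, and that linear form vanishes on the circle at height $\beta$, so it is zero.

Next we move the points by an arbitrarily small amount so that:

1. $\mathbf x_1=-\mathbf e_2$ and $\mathbf x_2=-\mathbf e_2+(b/2)\mathbf e_3$, for some $b\in(0,1)$;
2. no nonzero polynomial of degree at most $4$ vanishes at all the points;
3. the $42$ norms $\|\mathbf x_i\|$ are distinct;
4. $\nabla C_0(\mathbf 0)=\mathbf 0$ still holds.

Polynomials of degree at most $4$ on $\mathbb R^3$ form a space of dimension $35$. So a generic choice of $\mathbf x_3,\dots,\mathbf x_{40}$ gives property 2 and makes the first $40$ norms distinct.

Since $\eta_0''(1)\ne0$, the map $\mathbf x\mapsto\mathbf p=\eta_0'(\|\mathbf x\|)\mathbf x/\|\mathbf x\|$ is a homeomorphism of a shell around the unit sphere onto an open shell. Property 4 prescribes a nonzero value for $\mathbf p_{41}+\mathbf p_{42}$, close to its original value. Property 3 then excludes only finitely many spheres and one plane from the choice of $\mathbf p_{41}$. Thus all four properties can be met.

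By the spanning property, there are numbers $a_i$ such that, for the new points,

$$\nabla^2C_0(\mathbf 0)+8\sum_ia_i\mathbf x_i\mathbf x_i^\top=A\,\mathbf e_3\mathbf e_3^\top,$$

and $\max|a_i|$ tends to zero with the displacement of the points.

Write $\eta_0(t)=\varphi(t^2)$, and put $s_i\equiv\|\mathbf x_i\|^2$ and $v_i(\mathbf y)\equiv d_i^2(\mathbf y)-s_i=\|\mathbf y\|^2-2\langle\mathbf x_i,\mathbf y\rangle$. Consider the polynomials

$$\psi_i(v)\equiv\varphi(s_i)+\varphi'(s_i)v+\{\varphi''(s_i)/2+a_i\}v^2+a_i'v^3+a_i''v^4.$$

When all $a_i'=a_i''=0$, the sum $\sum_i\psi_i(v_i(\mathbf y))$ equals $C_0(\mathbf 0)+A\zeta^2/2$ plus terms of degrees $3$ and $4$ in $\mathbf y$.

These terms can be changed at will. Let $\iota$ be a multi-index of order $k\in\{3,4\}$. By property 2, the coefficient of $\mathbf x^\iota$ in a polynomial of degree at most $4$ is a fixed linear combination of its values at the $\mathbf x_i$. For the polynomial $\mathbf x\mapsto(\|\mathbf y\|^2-2\langle\mathbf x,\mathbf y\rangle)^k$, this coefficient is a nonzero constant times $\mathbf y^\iota$. So $\mathbf y^\iota$ is a linear combination of the $v_i^k$. We can therefore choose $a_i'$ and $a_i''$ so that

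$$\sum_i\psi_i(v_i(\mathbf y))=C_0(\mathbf 0)+A\big(\tfrac12\zeta^2+\xi\zeta^3\big).$$

By property 1, $v_1=-z$ and $v_2=-(z+b\zeta)$. Add $A\{G(-v)+S(-v)/b\}$ to $\psi_1(v)$, and add $-AS(-v)/b$ to $\psi_2(v)$. After this change,

$$\sum_i\psi_i(v_i(\mathbf y))=C_0(\mathbf 0)+AF(\mathbf y). \tag{22}$$

Finally, we join the $\psi_i$ into a single cost. The functions $f_i(v)\equiv\psi_i(v)-\varphi(s_i+v)$ are $C^p$ near $0$, with $f_i(0)=f_i'(0)=0$. Moreover, $f_i''(v)\to2a_i$ as $v\to0$, uniformly in $\delta\in(0,1)$. For small $h>0$, put

$$\widetilde\varphi(s)\equiv\varphi(s)+\sum_i\chi_1\big((s-s_i)/h\big)\,f_i(s-s_i),\qquad\eta(t)\equiv\widetilde\varphi(t^2).$$

By property 3, the terms of the sum have disjoint supports when $h$ is small. Taylor's formula then gives

$$\|\widetilde\varphi-\varphi\|_{C^2}\le K\max_i\sup_{|v|\le h}|f_i''(v)|,$$

where $K$ depends only on $\chi_1$. Choose first the displacement of the points and then $h$ sufficiently small. This yields (6) for all $\delta\in(0,1)$. It also preserves the strict inequalities $\varphi'>0$ and $\varphi''<0$ near $s=1$, so $\eta$ is admissible.

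On a neighborhood of $\mathbf 0$ that does not depend on $\delta$, we have $\eta(d_i(\mathbf y))=\psi_i(v_i(\mathbf y))$ for all $i$. So (22) gives the first part of (17).

The value $W(\mathbf 0)=2\sum_i\varphi'(s_i)$ is close to $42\,\eta_0'(1)$, and hence $A/W(\mathbf 0)\in(3/4,1)$. Since $\widetilde\varphi''$ is bounded near $1$ uniformly in $\delta$, the second part of (17) holds on a smaller neighborhood $U$, again independent of $\delta$. This proves (17), and with it the Sharpness Theorem.

## References

1. Absil, P.-A., Mahony, R., Andrews, B. (2005): Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547
2. Aliyari Ghassabeh, Y. (2013): On the convergence of the mean shift algorithm in the one-dimensional space. Pattern Recognit. Lett. **34**, 1423–1427
3. Comaniciu, D., Meer, P. (2002): Mean shift: a robust approach toward feature space analysis. IEEE Trans. Pattern Anal. Mach. Intell. **24**, 603–619
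4. Kuhn, H.W. (1973): A note on Fermat's problem. Math. Program. **4**, 98–107
5. Li, M.Y., Muldowney, J.S. (1995): On R.A. Smith's autonomous convergence theorem. Rocky Mountain J. Math. **25**, 365–379
6. Li, X., Hu, Z., Wu, F. (2007): A note on the convergence of the mean shift. Pattern Recognit. **40**, 1756–1762
7. Maronna, R.A. (1976): Robust M-estimators of multivariate location and scatter. Ann. Statist. **4**, 51–67
8. Nadler, S.B., Jr. (1992): Continuum Theory: An Introduction. Marcel Dekker, New York
9. Palis, J., de Melo, W. (1982): Geometric Theory of Dynamical Systems. Springer, New York
10. Pastor, D., Dupraz, E., Hbilou, I., Ansel, G. (2026): A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters. arXiv:2604.01943
11. Smith, R.A. (1986): Some applications of Hausdorff dimension inequalities for ordinary differential equations. Proc. Roy. Soc. Edinburgh Sect. A **104**, 235–259
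12. Vardi, Y., Zhang, C.-H. (2001): A modified Weiszfeld algorithm for the Fermat-Weber location problem. Math. Program. **90**, 559–566
13. Weiszfeld, E. (1937): Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. Tôhoku Math. J. **43**, 355–386
14. Yamasaki, R., Tanaka, T. (2020): Properties of mean shift. IEEE Trans. Pattern Anal. Mach. Intell. **42**, 2273–2286
15. Yamasaki, R., Tanaka, T. (2023): Convergence analysis of mean shift. arXiv:2305.08463
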